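# Conditioning evidence on a finite frame: a short proof by sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the characterization, due to Kulasekere, Premaratne, Dewasurendra, Shyu and Bauer, of how Fagin–Halpern conditioning changes a mass assignment. The hypotheses are theirs: the frame is finite and the conditioning proposition $A$ has positive belief. Focal elements are drawn independently until one lies inside $A$, and all the points of $A$ seen in these draws are collected. One geometric series shows that the distribution of the collected set is the conditional mass assignment. The bounds on the conditional masses then follow from two inclusions of events, and their recursion follows by looking at the first draw. The Fagin–Halpern theorem that the conditional is a belief function, which the original proof assumes, is obtained along the way.

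*Keywords:* Dempster–Shafer theory; Fagin–Halpern conditional; Conditional mass assignment; Random sets

## 1. Introduction

Dempster–Shafer (DS) theory [1,2] describes partial knowledge by placing masses on sets of possibilities. When a proposition $A$ is learned, these masses must be revised. The conditional studied by Fagin and Halpern [3] does this through a simple quotient of beliefs and plausibilities. The quotient does not display the revised masses, and it is not even evident that they are non-negative. Their non-negativity is the main technical result of [3].

Kulasekere et al. [4] took that result as given and determined what happens to each mass. Propositions not contained in $A$ lose all their mass. Propositions contained in $A$ lose none, and their new masses obey explicit bounds and a recursion. We regard this characterization, Lemmas 8–12 of [4], as the main theorem of that paper. Its proof there rests on an induction through nested alternating sums.

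In this paper, we prove the characterization and the Fagin–Halpern theorem together, for every finite frame and every $A$ of positive belief. We exhibit a random set whose distribution is the conditional mass assignment. Non-negativity and the bounds then require no induction, Möbius inversion or cancellation of signs. Alternating sums enter only at the end, to put the coefficients of the recursion into the form printed in [4]. No earlier result on conditioning is used.

## 2. Preliminaries

Throughout, $\Theta$ is a finite set, called the *frame*, and $\bar A=\Theta-A$. The symbol $\subset$ denotes proper inclusion.

### 2.1. Notions from DS theory

**Definition 1** (*Mass, belief and plausibility*). A *basic belief assignment* (BBA) is a map $m:2^\Theta\to[0,1]$ with $m(\emptyset)=0$ and total mass 1. Its *focal elements* are the sets of positive mass, and $\mathscr F$ is the family of these sets. Its *belief* and *plausibility functions* are

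$$
\mathrm{Bel}(B)=\sum_{X\subseteq B}m(X),\qquad
\mathrm{Pl}(B)=\sum_{X\cap B\ne\emptyset}m(X)=1-\mathrm{Bel}(\bar B).
$$

A belief function determines its BBA, since $m(B)=\mathrm{Bel}(B)-\sum_{C\subset B}m(C)$.

A BBA is the same thing as the distribution of a non-empty random subset $X$ of $\Theta$, and then $\mathrm{Bel}(B)=P(X\subseteq B)$. This reading goes back to Dempster [1] and Nguyen [5].

### 2.2. Focal elements relative to a proposition

Fix a BBA $m$ and a set $A\subseteq\Theta$ with $\mathrm{Bel}(A)>0$. For $B\subseteq A$, write, as in [4],

$$
\mathscr S(B)=\{X\in\mathscr F: X\not\subseteq A,\ \emptyset\ne X\cap A\subseteq B\},\qquad
\Xi(B)=\sum_{X\in\mathscr S(B)}m(X).
$$

Call a focal element $X$ *neutral for $B$* if $X\not\subseteq A$ and $X\cap A\subseteq B$. Let $\delta(B)$ be the total mass of the focal elements that are not neutral for $B$.

A focal element fails to be neutral exactly when it lies in $B$ or meets $A-B$, and it cannot do both. The neutral ones are the focal subsets of $\bar A$ and the members of $\mathscr S(B)$. Hence

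$$
\delta(B)=\mathrm{Bel}(B)+\mathrm{Pl}(A-B)=1-\mathrm{Bel}(\bar A)-\Xi(B)=\mathrm{Pl}(A)-\Xi(B). \tag{1}
$$

No subset of $A$ is neutral, so $0<\mathrm{Bel}(A)\le\delta(B)\le1$.

## 3. Conditioning evidence by sampling

**Definition 2** (*Fagin–Halpern conditional* [3]). For $\mathrm{Bel}(A)>0$ and $B\subseteq\Theta$,

$$
\mathrm{Bel}(B|A)=\frac{\mathrm{Bel}(A\cap B)}{\mathrm{Bel}(A\cap B)+\mathrm{Pl}(A-B)},\qquad
\mathrm{Pl}(B|A)=\frac{\mathrm{Pl}(A\cap B)}{\mathrm{Pl}(A\cap B)+\mathrm{Bel}(A-B)}. \tag{2}
$$

The denominators are $\delta(A\cap B)$ and $\delta(A-B)$, so they are positive. Directly from (2), $\mathrm{Pl}(B|A)=1-\mathrm{Bel}(\bar B|A)$.

These expressions also occur in [1,6], and several proofs that $\mathrm{Bel}(\cdot|A)$ is a belief function are known. Fagin and Halpern [3] define weights on strings of focal elements by repeated subtraction, and then need a separate combinatorial argument for non-negativity. They also report a different proof by Zhang, which they describe as complicated. Jaffray [7] derives the result from an explicit expression for the Möbius transform of the conditional. Sundberg and Wagner [8] develop rules for finite differences of products and quotients. They obtain the more general fact that conditioning preserves $r$-monotonicity, which we do not address.

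Our starting point is the classical fact that, in independent trials, an outcome of probability $p$ precedes a disjoint outcome of probability $q$ with probability $p/(p+q)$. Thus $\mathrm{Bel}(B|A)$ is the chance of drawing a subset of $A\cap B$ before drawing a set that meets $A-B$. A single random set records the result of this race for every $B$ at once.

**Definition 3** (*Collected set*). Draw focal elements $X_1,X_2,\dots$ independently with distribution $m$. Let $T$ be the first index with $X_T\subseteq A$. The *collected set* is

$$
Y=A\cap(X_1\cup\dots\cup X_T).
$$

Since $\mathrm{Bel}(A)>0$, the index $T$ is finite with probability 1, and $\emptyset\ne X_T\subseteq Y\subseteq A$.

**Lemma 4.** *If $\mathrm{Bel}(A)>0$ and $C\subseteq B\subseteq A$, then*

$$
P(X_T=C,\ Y\subseteq B)=\frac{m(C)}{\delta(B)}. \tag{3}
$$

**Proof.** The event occurs with $T=k+1$ exactly when the first $k$ draws are neutral for $B$ and the next draw is $C$. Its probability is therefore $\sum_{k\ge0}(1-\delta(B))^k\,m(C)=m(C)/\delta(B)$. □

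### 3.1. Conditional BBA

We can now prove the whole characterization. Item (i) below is the Fagin–Halpern theorem. Items (ii)–(vi) are Lemmas 8–12 of [4], in order, with the denominator $\mathrm{Pl}(A)-\Xi(B)$ written as $\delta(B)$. The non-negative form of the coefficients in (iii) and the converse in (v) are small additions.

**Theorem 5.** *Let $m$ be a BBA on a finite frame, and let $\mathrm{Bel}(A)>0$.*

(i) *$\mathrm{Bel}(\cdot|A)$ is a belief function, with plausibility function $\mathrm{Pl}(\cdot|A)$. Its BBA is $m(B|A)=P(Y=B)$.*

(ii) *$m(B|A)=0$ whenever $B\cap\bar A\ne\emptyset$.*

(iii) *For $B\subseteq A$,*

$$
\delta(B)\,m(B|A)-m(B)=\sum_{C\subset B}w(C,B)\,m(C|A),
\qquad
w(C,B)=\sum_{\substack{X\in\mathscr S(B)\\ X\supseteq B-C}}m(X). \tag{4}
$$

*Moreover, if $C\subset B$ and $D_1,\dots,D_r$ are the $r=2^{|B|-|C|}-1$ sets $D$ with $C\subseteq D\subset B$, then*

$$
w(C,B)=\Xi(B)-\sum_{\emptyset\ne I\subseteq\{1,\dots,r\}}(-1)^{|I|+1}\,\Xi\Big(\bigcap_{i\in I}D_i\Big)
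=\sum_{C\subseteq D\subseteq B}(-1)^{|B|-|D|}\,\Xi(D). \tag{5}
$$

(iv) *For $B\subseteq A$,*

$$
m(B)\le\frac{m(B)}{\delta(B)}\le m(B|A)\le\frac{\mathrm{Bel}(B)}{\delta(B)}. \tag{6}
$$

(v) *For a focal element $B\subseteq A$, we have $m(B|A)>m(B)$ if and only if $\max\{\mathrm{Bel}(\bar A),\Xi(B)\}>0$.*

(vi) *We have $m(A)/\mathrm{Bel}(A)\le m(A|A)\le1$. For $B\subseteq A$,*

$$
m(B|A)=\frac{m(B)}{\delta(B)}=\frac{m(B)}{m(B)+\mathrm{Pl}(A-B)}\quad\text{if } m(B)=\mathrm{Bel}(B),
$$

$$
m(B|A)=\frac{m(B)}{\mathrm{Pl}(A)}\quad\text{if }\mathscr S(B)=\emptyset.
$$

**Proof.** (i) and (ii). Let $B\subseteq A$. Since $X_T\subseteq Y$, summing (3) over $C\subseteq B$ gives

$$
P(Y\subseteq B)=\frac{\mathrm{Bel}(B)}{\delta(B)}=\mathrm{Bel}(B|A). \tag{7}
$$

For arbitrary $B\subseteq\Theta$, neither $P(Y\subseteq B)$ nor $\mathrm{Bel}(B|A)$ changes when $B$ is replaced by $A\cap B$. So $\mathrm{Bel}(\cdot|A)$ is the belief function of the non-empty random set $Y\subseteq A$. The claim about plausibility was noted after (2).

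(iii) If $X_1\subseteq A$, then $Y=X_1$. Otherwise $Y=(X_1\cap A)\cup Y'$, where $Y'$ is the set collected from $X_2,X_3,\dots$. The set $Y'$ is independent of $X_1$ and distributed as $Y$. Hence

$$
m(B|A)=m(B)+\sum_{X\in\mathscr F:\,X\not\subseteq A}m(X)\sum_{C:\ (X\cap A)\cup C=B}m(C|A). \tag{8}
$$

The term $C=B$ occurs exactly when $X$ is neutral for $B$, so these terms total $(1-\delta(B))\,m(B|A)$. A term $C\subset B$ occurs exactly when $X\in\mathscr S(B)$ and $X\supseteq B-C$. This proves (4).

It remains to rewrite $w(C,B)$ as in (5), where only members of $\mathscr S(B)$ contribute. For $X\in\mathscr S(B)$, put $U=(X\cap A)\cup C$. Then $X$ counts towards $w(C,B)$ exactly when $U=B$. For $C\subseteq D\subseteq B$, it belongs to $\mathscr S(D)$ exactly when $U\subseteq D$.

Thus $w(C,B)$ is the mass of $\mathscr S(B)-\bigcup_i\mathscr S(D_i)$. Since $\bigcap_{i\in I}\mathscr S(D_i)=\mathscr S(\bigcap_{i\in I}D_i)$, inclusion–exclusion gives the first expression. In the second expression, the coefficient of $m(X)$ is $\sum_{U\subseteq D\subseteq B}(-1)^{|B|-|D|}$, which is 1 if $U=B$ and 0 otherwise.

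(iv) The first inequality holds because $\delta(B)\le1$. For the other two, apply (3) and (7) to

$$
\{X_T=B,\ Y\subseteq B\}\ \subseteq\ \{Y=B\}\ \subseteq\ \{Y\subseteq B\}.
$$

(v) By (1), the condition says that $\delta(B)<1$. If it holds, the first inequality in (6) is strict, because $m(B)>0$. If it fails, then $\delta(B)=1$ and $\mathscr S(B)=\emptyset$, so (4) gives $m(B|A)=m(B)$.

(vi) The first claim is (6) with $B=A$, since $\delta(A)=\mathrm{Bel}(A)$. If $m(B)=\mathrm{Bel}(B)$, the bounds on either side of $m(B|A)$ in (6) coincide, and (1) gives the stated denominator. If $\mathscr S(B)=\emptyset$, then every $w(C,B)$ in (4) vanishes and $\delta(B)=\mathrm{Pl}(A)$. □

Two connections with earlier work should be recorded.

(1) The closest argument is that of Fagin and Halpern [3, Appendix]. Their strings consist of one focal element inside $A$ and some members of $\mathscr S(A)$, and each string represents the union of its terms, intersected with $A$. The fraction in (3) appears there as a sum of string weights. What Definition 3 adds is an experiment that produces these unions with the correct probabilities. The non-negativity step, which their conference version defers to the full paper, then needs no proof.

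(2) Taking the union of independent random sets is the disjunctive rule of combination; see Smets [9]. The set $Y$ results from applying this rule a geometrically distributed number of times.

#### 3.1.1. Summary: where the masses go

The results of [4] are summarized there as an annulment and re-distribution of mass. Equation (8) gives the exact shares. For $X\in\mathscr S(A)$, let

$$
K(X,B)=P\big((X\cap A)\cup Y=B\big).
$$

This is a probability distribution on the sets $B$ with $X\cap A\subseteq B\subseteq A$. The terms of (8) with $X\subseteq\bar A$ total $\mathrm{Bel}(\bar A)\,m(B|A)$. Moving them to the left gives

$$
m(B|A)=\frac1{\mathrm{Pl}(A)}\Big[m(B)+\sum_{X\in\mathscr S(B)}m(X)\,K(X,B)\Big],\qquad B\subseteq A. \tag{9}
$$

The three kinds of focal element therefore behave as follows.

(1) *Focal elements inside $\bar A$.* Their mass is discarded, which accounts for the normalizing factor $\mathrm{Pl}(A)$.

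(2) *Focal elements meeting both $A$ and $\bar A$.* Such an $X$ passes all its mass to the sets between $X\cap A$ and $A$, in the proportions $K(X,\cdot)$.

(3) *Focal elements inside $A$.* These keep their mass. Any $B\subseteq A$ can receive further mass only from $\mathscr S(B)$.

The construction also recovers the description of the conditional focal elements known as the Conditional Core Theorem [10].

**Corollary 6.** *Under the hypotheses of Theorem 5, $m(B|A)>0$ if and only if $B$ is the union of one focal element contained in $A$ and zero or more sets $X\cap A$ with $X\in\mathscr S(A)$.*

**Proof.** Every value of $Y$ has this form. Conversely, with positive probability the draws begin with the given members of $\mathscr S(A)$, followed by the given focal subset of $A$. In that case $Y=B$. □

## 4. Consequences for updating evidence

The updating rule of [4] is $m_A=\alpha\,m+\beta\,m(\cdot|A)$, where $\alpha,\beta\ge0$ and $\alpha+\beta=1$. By Theorem 5(i), $m_A$ is a BBA. Items (ii) and (iv) give its effect on the masses, as stated in [4, Eq. (43)]:

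$$
m_A(B)=\alpha\,m(B)\quad\text{for }B\not\subseteq A,\qquad
m_A(B)\ge\Big(\alpha+\frac{\beta}{\delta(B)}\Big)m(B)\ge m(B)\quad\text{for }B\subseteq A.
$$

The other properties of this rule are obtained in [4] by short direct calculations, and we claim no simplification of those.

## 5. Example

Take the data of [4, Example 13], writing $ab$ for $\{a,b\}$ and so on. The frame is $abcd$ and $A=abc$. The sets $a$, $b$ and $ab$ have mass $0.2$ each, and the sets $d$, $ad$, $bc$ and $cd$ have mass $0.1$ each. Table 1 lists the conditional masses given by (4). They agree with [4, Table 2].

**Table 1.** Conditional masses computed from (4).

| $B$ | $\delta(B)$ | $m(B)+\sum_{C\subset B}w(C,B)\,m(C\vert A)$ | $m(B\vert A)$ |
|---|---|---|---|
| $a$ | 0.8 | $0.2$ | $1/4$ |
| $b$ | 0.9 | $0.2$ | $2/9$ |
| $c$ | 0.8 | $0$ | $0$ |
| $ab$ | 0.8 | $0.2+0.1\cdot\frac29$ | $5/18$ |
| $ac$ | 0.7 | $0.1\cdot\frac14$ | $1/28$ |
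| $bc$ | 0.8 | $0.1+0.1\cdot\frac29$ | $11/72$ |
| $abc$ | 0.7 | $0.1\cdot\left(\frac5{18}+\frac{11}{72}\right)$ | $31/504$ |

The experiment explains why $ac$ becomes focal. We have $Y=ac$ exactly when $cd$ is drawn before the process stops and the last draw is $a$. This has probability $\frac18\cdot\frac27=\frac1{28}$.

The row for $c$ shows that $B$ must be assumed focal in Theorem 5(v): its mass stays at zero although $\mathrm{Bel}(\bar A)>0$.

## 6. Conclusion

On a finite frame with $\mathrm{Bel}(A)>0$, the Fagin–Halpern conditional BBA is the distribution of the set of points of $A$ seen up to the first draw that lies inside $A$. Its existence, support, bounds and recursion all follow from this description. The description is also an exact method of sampling from $m(\cdot|A)$, using $1/\mathrm{Bel}(A)$ draws from $m$ on average.

The argument needs non-negative masses to draw from. It therefore does not cover the $r$-monotone capacities of [8] that are not belief functions.

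## References

[1] A.P. Dempster, Upper and lower probabilities induced by a multivalued mapping, Annals of Mathematical Statistics 38 (2) (1967) 325–339.

[2] G. Shafer, A Mathematical Theory of Evidence, Princeton University Press, Princeton, NJ, 1976.

[3] R. Fagin, J.Y. Halpern, A new approach to updating beliefs, in: Uncertainty in Artificial Intelligence 6, Elsevier, 1991, pp. 347–374. Conference version: arXiv:1304.1119, to which our description of the proof refers.

[4] E.C. Kulasekere, K. Premaratne, D.A. Dewasurendra, M.-L. Shyu, P.H. Bauer, Conditioning and updating evidence, International Journal of Approximate Reasoning 36 (2004) 75–108.

[5] H.T. Nguyen, On random sets and belief functions, Journal of Mathematical Analysis and Applications 65 (1978) 531–542.

[6] L.M. de Campos, M.T. Lamata, S. Moral, The concept of conditional fuzzy measure, International Journal of Intelligent Systems 5 (1990) 237–246.

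[7] J.-Y. Jaffray, Bayesian updating and belief functions, IEEE Transactions on Systems, Man and Cybernetics 22 (5) (1992) 1144–1152.

[8] C. Sundberg, C. Wagner, Generalized finite differences and Bayesian conditioning of Choquet capacities, Advances in Applied Mathematics 13 (1992) 262–272.

[9] P. Smets, Belief functions: the disjunctive rule of combination and the generalized Bayesian theorem, International Journal of Approximate Reasoning 9 (1993) 1–35.

[10] T.L. Wickramarathne, K. Premaratne, M.N. Murthi, Toward efficient computation of the Dempster–Shafer belief theoretic conditionals, IEEE Transactions on Cybernetics 43 (2) (2013) 712–724.
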